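# Unavoidable Consistent Subelections

Claude

*Autonomous unpublished manuscript*

## Abstract

An identity subelection consists of a group of voters and a set of candidates that they all rank in the same way. We ask how large a subelection of this kind is forced by a domain restriction. We give an asymptotic answer for every hereditary domain, that is, every class of elections closed under taking subelections and duplicating voters. The answer depends on one integer $q$, the *pile number* of the domain, which is finite unless the domain contains all elections.

For every $\varepsilon>0$ and all large $k$, each election in the domain with at least $k^{q+\varepsilon}$ candidates has $k$ candidates on which a $(q+\varepsilon)^{-k}$ fraction of the voters agree. The base $q$ is optimal. For a fixed domain and $\varepsilon$, the subelection can be found in expected polynomial time. If $q=1$, then a number of candidates polynomial in $k$ forces a fraction that is inverse polynomial in $k$.

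This gives a trichotomy for elections with $n$ voters and $n$ candidates. The number of candidates on which some $\sqrt n$ voters are guaranteed to agree is polynomial in $n$ if $q=1$, is $(\frac12+o(1))\log_q n$ if $2\le q<\infty$, and is $(\frac12+o(1))\log n/\log\log n$ in the unrestricted domain.

## 1 Introduction

Janeczko, Lang, Lisowski, and Szufa [12] proposed to learn about a population by searching its election for *consistent subelections*. Their central notion is a hidden identity, in which many voters rank many candidates in the same order. Such a finding is informative only if it is larger than what would have been there anyway. For instance, any $k$ candidates are ranked identically by at least a $1/k!$ fraction of the voters. With many voters, impartial culture gives little more than this, and it serves as the baseline in [12].

The same paper names two directions for further work: structured domains, and other notions of consistency such as single-peakedness. Once preferences are structured, the baseline changes drastically.

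**Example 1.** In a single-peaked election, at least half of the voters have their peaks weakly on one side of the middle candidate of the axis. These voters all rank the opposite side in the same way. So half of the voters agree on half of the candidates.

Now suppose that each voter tosses a coin for every dish on a menu to decide whether it is acceptable. She ranks the acceptable dishes first and the others afterwards, each group by price. This election is also highly structured. Yet, however long the menu is, a given ranking of $k$ dishes has probability at most $(k+1)/2^k$.

The second election sorts the candidates into two piles. With $q$ piles, the probability drops to roughly $q^{-k}$. We show that, on the exponential scale, sorting into piles is the only way to keep hidden identities small.

**Our Contribution.** The pile number $\chi(\mathcal D)$ of a hereditary domain $\mathcal D$ is the largest number of piles into which the domain lets voters sort arbitrarily many candidates. Formal definitions are in Section 2. We prove the following.

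1. Let $\chi(\mathcal D)=q<\infty$, let $\varepsilon>0$, and let $k$ be large. Every election in $\mathcal D$ with at least $k^{q+\varepsilon}$ candidates has an identity subelection with $k$ candidates and a $(q+\varepsilon)^{-k}$ fraction of the voters (Theorem 3). The number of voters is arbitrary.
2. The base $q$ is optimal in every such domain, even if we accept single-peaked or single-crossing subelections in place of identities (Proposition 6). The exponent in $k^{q+\varepsilon}$ must, in general, grow linearly with $q$ (Proposition 8).
3. If $\chi(\mathcal D)=1$, then for a constant $d$ depending on $\mathcal D$, having $k^d$ candidates forces a fraction $k^{-d}$ (Theorem 4). Moreover, almost all voters rank some polylogarithmic number of candidates in one order or its reverse (Theorem 5). In general, polylogarithmic size cannot be exceeded here (Proposition 9).

The proofs yield polynomial-time algorithms, randomized in the first case. They also classify all hereditary domains (Corollary 7). For elections with $n$ voters and $n$ candidates, the classification reads as follows.

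| Pile number | Examples | Candidates on which some $\sqrt n$ voters must agree |
|---|---|---|
| $1$ | single-peaked, single-crossing, Euclidean of fixed dimension | $n^{\Theta(1)}$ |
| $2\le q<\infty$ | group-separable and value-restricted (both $q=2$) | $(\frac12+o(1))\log_q n$ |
| $\infty$ | only the domain of all elections | $(\frac12+o(1))\log n/\log\log n$ |

**Related Literature.** Domain restrictions and their forbidden subelections are surveyed in [4]. The closest earlier results count the rankings that can occur on $k$ candidates, which gives an identity subelection by the pigeonhole principle.

Raz [19] proved an exponential bound on this count when no three candidates are ranked in all six ways. Lackner and Lackner [15] used the Marcus–Tardos theorem for domains with a forbidden two-voter configuration. For arbitrary restricted domains, Cibulka and Kynčl [3] proved the bound $2^{k\cdot\alpha(k)^{O(1)}}$, where $\alpha$ is the inverse Ackermann function. They also showed that the count can be superexponential. Hence no exponential guarantee holds in general if the candidates are prescribed. Theorem 3 shows that a choice among polynomially many candidates restores an exponential guarantee, and it determines the base.

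Karpov, Markström, Riis, and Zhou [13] showed that a Condorcet domain has $k$ candidates carrying at most $2^{k-1}$ rankings, once the number of candidates exceeds a hypergraph Ramsey number. For these domains, Theorem 3 gives the fraction $(2+\varepsilon)^{-k}$ from $k^{2+\varepsilon}$ candidates. Unrestricted elections with few voters have been studied through common subsequences [1, 2] and partial shattering [7].

Theorem 3 resembles the Erdős–Stone theorem [6], with the pile number in place of the chromatic number. It also recalls the result of Huang and Ye [10] that maximal pattern entropy, when finite, is the logarithm of an integer. Theorem 4 is of Erdős–Hajnal type [5]; compare [17] for graphs of bounded VC-dimension.

We borrow three main tools. Proposition 1 is a finite consequence of the classification of spreadable random orders by Jacka and Warren [11] (see also [8]), and we prove the case we need directly. Lemma 2 uses the conditioning argument known as pinning or correlation rounding [16, 18]. Lemma 3 applies Haussler's packing theorem [9]. The main new step is Proposition 2, which reduces the required number of candidates from Ramsey size to polynomial size.

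## 2 Domains and Shuffles

We write $[k]=\{1,\dots,k\}$. Logarithms are to base 2 unless indicated, and $H$ denotes Shannon entropy.

**Elections.** An election $E=(C,V)$ has $m=|C|$ candidates and $n=|V|$ voters. Each voter $v$ has a strict ranking $\succ_v$ of $C$. A *subelection* is obtained by deleting voters and candidates.

**Identity and Antagonism.** Following [12], an election is an *identity* if all its votes coincide. It is an *antagonism* if half of its voters report one ranking and the other half report the reverse. For $k\le m$, let $\text{Max-ID}(E,k)$ be the largest number of voters in an identity subelection with $k$ candidates, and put
$$\mathrm{id}(E,k)=\text{Max-ID}(E,k)/n .$$

**Domains.** A *(hereditary) domain* is a class of elections closed under renaming, taking subelections, and duplicating voters. We assume that it contains elections with arbitrarily many candidates.

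**Shuffles.** A *type* is a word $\sigma\in\{+,-\}^q$. Together with a map $f:[m]\to[q]$, it defines a ranking of $[m]$ that lists the *piles* $f^{-1}(1),\dots,f^{-1}(q)$ one after another. Pile $j$ is listed in increasing order if $\sigma_j=+$, and in decreasing order otherwise. We call this ranking a *$q$-pile shuffle*. Piles may be empty.

The election $\mathrm{Sh}(\sigma,m)$ has one voter for each of the $q^m$ maps $f$. The *pile number* $\chi(\mathcal D)$ is the supremum of the lengths of the types $\sigma$ such that $\mathrm{Sh}(\sigma,m)\in\mathcal D$ for all $m$. It is always at least 1.

**Shattering.** Let $T\subseteq C$. A ranking *respects* $f:T\to[q]$ if it puts $x$ above $y$ whenever $f(x)<f(y)$. The set $T$ is *$q$-shattered* if every such map is respected by some voter. A ranking of $k$ candidates respects at most $(k+1)^{q-1}$ maps into $[q]$. Therefore
$$\text{a $q$-shattered $k$-set is ranked in at least } q^k/(k+1)^{q-1}\text{ ways.}\tag{1}$$
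For $t\ge2$, an election is *$(q,t)$-free* if no set of $t$ candidates is $(q+1)$-shattered. The $(q,t)$-free elections form a domain with pile number at most $q$. The next lemma provides a converse.

**Lemma 1.** *If $\chi(\mathcal D)=\infty$, then $\mathcal D$ contains all elections. If $\chi(\mathcal D)=q<\infty$, then there is a $t$ such that all elections in $\mathcal D$ are $(q,t)$-free.*

*Proof.* If $\sigma$ has length at least $m$, then $\mathrm{Sh}(\sigma,m)$ contains all $m!$ rankings. This gives the first claim.

For the second, choose $s$ such that $\mathrm{Sh}(\sigma,s)\notin\mathcal D$ for all $\sigma\in\{+,-\}^{q+1}$. Suppose that an election in $\mathcal D$ has a $(q+1)$-shattered set $T$. Order $T$ arbitrarily, and colour each $s$-subset by the set of rankings of $[s]$ that the voters induce on it. If $|T|$ is large enough in terms of $q$ and $s$, Ramsey's theorem gives a monochromatic subset of size $(q+1)s^{2^{q+1}}$.

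Cut this subset into consecutive blocks of size $q+1$. Some voter $v$ respects the map that sends the $j$-th member of every block to $j$. Apply the Erdős–Szekeres theorem $q+1$ times, each time retaining the square root of the number of blocks. This leaves $s$ blocks such that, for every $j$, voter $v$ ranks their $j$-th members monotonically. Let $\sigma$ record the directions.

Given $f:[s]\to[q+1]$, take the $f(i)$-th member of the $i$-th remaining block. On these $s$ candidates, $v$ induces the shuffle defined by $\sigma$ and $f$. So the common colour contains every ranking of $\mathrm{Sh}(\sigma,s)$. After deleting and duplicating voters we obtain $\mathrm{Sh}(\sigma,s)\in\mathcal D$, a contradiction. ∎

**Example 2.** Each top segment of a single-peaked vote is an interval of the axis, so single-peaked elections are $(1,3)$-free. Similarly, elections single-peaked on a circle are $(1,4)$-free. Single-crossing elections, and Euclidean elections of fixed dimension, have polynomially many rankings on $k$ candidates. By (1), they too have pile number 1.

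A value-restricted election never ranks three candidates in all six ways, so it is $(2,3)$-free. The election $\mathrm{Sh}({+}{-},m)$ is group-separable on a caterpillar [14]. Hence the group-separable and value-restricted domains have pile number 2.

Every value $q$ occurs. If $\sigma$ has length $q$, the smallest domain containing all $\mathrm{Sh}(\sigma,m)$ allows at most $q^k$ rankings on $k$ candidates. By (1), its pile number is $q$.

## 3 Finding Unavoidable Subelections

We first find hidden shuffles in very large elections. We then use them as building blocks for hidden identities in elections of polynomial size. Finally, we prove stronger results for pile number 1.

### 3.1 Hidden Shuffles

We use the theorem of Ryll-Nardzewski [20]: if all infinite subsequences of a sequence of real random variables have the same law, then there is a random probability measure $\nu$ given which the variables are independent with law $\nu$.

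**Proposition 1.** *For all $q,t,k$ and $\eta>0$ there is an $R$ with the following property. Every $(q,t)$-free election with at least $R$ candidates has distinct candidates $c_1,\dots,c_k$ that all but at most $\eta n$ voters rank as a $q$-pile shuffle. Here $c_i$ plays the role of $i$, and the type may depend on the voter.*

*Proof.* Suppose that there are arbitrarily large counterexamples, and order the candidates of each. The *law* of an increasing $\ell$-tuple of candidates is the distribution of the ranking of $[\ell]$ that a uniformly random voter induces on it.

By Ramsey's theorem, for every $p$ some counterexample has $p$ candidates such that, for each $\ell\le p$, the laws of all their increasing $\ell$-tuples are within total variation distance $1/p$ of each other. Along a subsequence of values of $p$, these laws converge to a limit $\lambda_\ell$ for every $\ell$. The restriction of $\lambda_\ell$ to any $\ell'$ positions is $\lambda_{\ell'}$. Kolmogorov's extension theorem therefore gives a random ranking $\succ$ of the ordered set
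$$a_1<a_2<\cdots<c_1<c_2<\cdots<a'_1<a'_2<\cdots$$
in which every increasing $\ell$-tuple has law $\lambda_\ell$. This ranking has two properties.

* (a) With probability at least $\eta$, the ranking of $c_1,\dots,c_k$ is not a $q$-pile shuffle.
* (b) Some map $f:\{c_1,\dots,c_t\}\to[q+1]$ is respected with probability zero. Otherwise, as there are finitely many maps, one of the counterexamples would have a $(q+1)$-shattered $t$-set.

Call the elements $a_i$ and $a'_i$ *markers*, and give both the weight $2^{-i}$. Let $U_j$ be the total weight of the markers ranked above $c_j$. Then $U_j<U_l$ implies $c_j\succ c_l$. Also, $U_j=U_l$ holds exactly when no marker is ranked between $c_j$ and $c_l$.

All subsequences of $(U_j)$ have the same law, so the $U_j$ are conditionally independent with a random law $\nu$. If the support of $\nu$ has more than $q$ points, there are disjoint intervals $I_1<\dots<I_{q+1}$ of positive mass. With positive conditional probability, $U_j\in I_{f(c_j)}$ for all $j\le t$, and then $f$ is respected. By (b), almost surely the $U_j$ take at most $q$ values. These values split the ranking of the $c_j$ into at most $q$ consecutive piles.

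It remains to show that the piles are monotone. Fix $i<j<l$. Let $p_N$ be the probability that none of $a_1,\dots,a_N$ is ranked between $c_j$ and $c_l$. Since increasing tuples of equal length have equal laws, the probability that none of $a_1,\dots,a_N,c_i$ is ranked there is $p_{N+1}$. So the probability that $c_i$ is ranked there, but no marker is, is at most $p_N-p_{N+1}$. This tends to zero as $N\to\infty$.

Thus, almost surely, $U_j=U_l$ implies that $c_i$ is not between $c_j$ and $c_l$. The markers $a'_1,a'_2,\dots$ show in the same way that $U_i=U_j$ implies that $c_l$ is not between $c_i$ and $c_j$. Whenever $c_i,c_j,c_l$ share a pile, $c_j$ is therefore ranked in the middle. So every pile is almost surely monotone, contradicting (a). ∎

### 3.2 Hidden Identity

There are at most $2^qq^k$ shuffles of $k$ candidates with $q$ piles. Proposition 1 thus gives the right base, but only for enormous elections. We will use it for bounded $k$ only, and assemble larger subelections from many small batches.

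The obstacle is that voters may interleave the batches in many ways. The next lemma lets us choose batches that behave almost like clone sets cut into $q$ pieces.

**Lemma 2.** *Let $E$ be $(q,t)$-free, let $L\ge2$ be an integer, and put $B=(q+6)t+2$. Cut each vote into $L$ consecutive segments, and let $\mathrm{seg}_v(c)\in[L]$ be the segment of $c$ in the vote of $v$. Then $V$ can be partitioned into at most $2^{L^B}$ classes, with a list $\Lambda(z,c)\subseteq[L]$ of size at most $q$ for each class $z$ and candidate $c$, so that*
$$\Pr\big[\mathrm{seg}_v(c)\notin\Lambda(z(v),c)\big]\le 4/L .\tag{2}$$
*Here $v$ and $c$ are independent and uniform, and $z(v)$ is the class of $v$. For fixed $q$ and $t$, the partition and the lists can be found in expected time polynomial in $m,n,L$.*

*Proof.* Put $J=tL^{(q+4)t+1}$. Let $\mathbf c=(c_1,\dots,c_{Jt+1})$ consist of independent uniform candidates, and let $v$ be an independent uniform voter. Define
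$$X_i=\mathrm{seg}_v(c_i),\qquad e_j=H(X_{j+1}\mid X_1,\dots,X_j,\mathbf c).$$
By symmetry, and since conditioning does not increase entropy, $\log L\ge e_0\ge e_1\ge\dots\ge0$.

Given $\mathbf c$ and $X_1,\dots,X_j$, consider the relative entropy of the joint law of $X_{j+1},\dots,X_{j+t}$ with respect to the product of its marginals. Its expectation is
$$\Delta_j=te_j-(e_j+\dots+e_{j+t-1})\le t(e_j-e_{j+t}).$$
Choose $j$ uniformly from $\{0,t,\dots,(J-1)t\}$. The sum telescopes, so
$$\mathbb E\,\Delta_j\le t(\log L)/J\le L^{-(q+4)t}.\tag{3}$$

Partition the voters by the segments in which they place $c_1,\dots,c_j$. Within a class $z$, call a segment *heavy* for $c$ if at least an $L^{-2}$ fraction of $z$ places $c$ there. Call $c$ *wild* if it has more than $q$ heavy segments. Let $\gamma$ be the fraction of wild candidates in the class of $v$.

At least a $\gamma L^{-(q+1)}$ fraction of all candidates share some set $S$ of $q+1$ heavy segments. Given $j$, $c_1,\dots,c_j$, and the class, the candidates $c_{j+1},\dots,c_{j+t}$ all belong to this group with probability at least $\gamma^tL^{-(q+1)t}$.

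When this happens, some value in $S^t$ is impossible for $(X_{j+1},\dots,X_{j+t})$. This follows from freeness if the $t$ candidates are distinct, and it is immediate if two of them coincide. The product of the marginals gives that value probability at least $L^{-2t}$. The relative entropy of a law $P$ with respect to $Q$ is at least $-\log Q(\operatorname{supp}P)$. Here it is therefore at least $-\log(1-L^{-2t})\ge L^{-2t}$. We conclude that
$$\mathbb E\,\Delta_j\ge L^{-(q+3)t}\,\mathbb E\,\gamma^t .$$
By (3) and Jensen's inequality, $\mathbb E\,\gamma\le1/L$.

Let $\Lambda(z,c)$ be empty if $c$ is wild, and the set of its heavy segments otherwise. Segments that are not heavy have total probability at most $1/L$. So the left side of (2) has expectation at most $2/L$ over the choice of $j,c_1,\dots,c_j$. A random choice satisfies (2) with probability at least $1/2$, and this can be checked in polynomial time. The number of classes is at most $L^{Jt}\le2^{L^B}$. ∎

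We will let the selected candidates depend on the voter. A *$k$-sampler* for $E$ consists of a random *seed* $\omega$ with finitely many values, and a rule that assigns a tuple $(x_1,\dots,x_k)\in C^k$ to each pair $(\omega,v)$. We require that, for every fixed voter, each $x_i$ is uniform on $C$. Repetitions are allowed.

The *report* $\rho$ is the tuple together with the ranking of its entries by $v$. Take $v$ uniform and independent of $\omega$. The *cost* of the sampler is $H(\rho\mid\omega)$. Its *defect* is the expected number of pairs $i<j$ with $x_i=x_j$. Voters who give the same report form an identity subelection, so we want both quantities to be small.

**Proposition 2.** *For all $q,t$ and $0<\varepsilon\le1$ there are $s$ and $A$ such that, for every $k\ge s$, every $(q,t)$-free election with $m$ candidates has a $k$-sampler of cost at most $k(\log q+\varepsilon)$ and defect at most $Ak^{q+1+\varepsilon}/m$.*

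*Proof.* Take $B$ from Lemma 2, and set $\delta=\varepsilon/(10B)$ and $\theta=\varepsilon\delta/(4q)$. We use induction on $k$, with the stronger cost bound
$$k(\log q+\varepsilon)-k^{1-\theta}.\tag{4}$$
We choose $s$ so large, in terms of $q,t,\varepsilon$, that all estimates below for large $k$ hold whenever $k\ge s$. The constant $A\ge1$ is chosen afterwards.

*Base case: $s\le k\le s^2$.* Apply Proposition 1 repeatedly with $\eta=1/k$. This splits $C$ into $k$-sets as described there and a remainder of fewer than $R=R(k)$ candidates. Choose a uniform candidate. If it belongs to one of the $k$-sets, output that set in uniformly random order. Otherwise output $k$ copies of it.

Each entry is uniform, and the defect is at most $k^2R/m$. We let $A$ be the largest $R(k)$ over $s\le k\le s^2$. The tuple is determined by the seed. Splitting according to whether the voter ranks it as a shuffle, we bound the cost by
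$$1+\log(2^qq^k)+\tfrac1k\log k!\le k\log q+q+1+\log k .$$
For large $k$ this is at most (4).

*Construction for $k>s^2$.* Put $g=\lceil k^\delta\rceil$ and $L=\lceil k^{\delta+2\theta}\rceil$. For large $k$ we have $L\le k^{2\delta}$, and hence $L\le k^\varepsilon$ and $L^B\le k^{1/5}$. Write $k=k_1+\dots+k_g$ with the terms as equal as possible. Then
$$s<\sqrt k\le k_i\le2k^{1-\delta}<k .$$

If $m<L$, output $k$ copies of a uniform candidate. The cost is zero and the defect is at most $k^2\le k^{2+\varepsilon}/m$. So assume that $m\ge L$. Cut each vote into $L$ segments of at most $2m/L$ candidates each, and apply Lemma 2.

For a class $z$ and a list $\Lambda$, let $C_{z,\Lambda}=\{c:\Lambda(z,c)=\Lambda\}$. For each $z$, these sets partition $C$ into at most $(L+1)^q$ nonempty parts. Each subelection $E_{z,\Lambda}=(C_{z,\Lambda},z)$ is $(q,t)$-free, so induction gives it a $k_i$-sampler for every $i$.

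Our seed consists of independent uniform candidates $y_1,\dots,y_g$ and, for each triple $(i,z,\Lambda)$, an independent seed for the $k_i$-sampler of $E_{z,\Lambda}$. For a voter in class $z$, put $\Lambda_i=\Lambda(z,y_i)$. Her $i$-th *batch* is the output of the $k_i$-sampler of $E_{z,\Lambda_i}$. Her tuple is the concatenation of the $g$ batches.

Fix a voter. The part $C_{z,\Lambda}$ is selected with probability $|C_{z,\Lambda}|/m$, and each entry of the batch is uniform within that part. So every entry is uniform on $C$. Moreover, the $g$ pairs formed by $\Lambda_i$ and the $i$-th batch are independent.

*Defect.* Two entries from different batches coincide with probability $1/m$. The expected number of coinciding pairs within batch $i$ is at most
$$\sum_z\frac{|z|}{n}\sum_{\Lambda:\,C_{z,\Lambda}\ne\emptyset}\frac{|C_{z,\Lambda}|}{m}\cdot\frac{Ak_i^{q+1+\varepsilon}}{|C_{z,\Lambda}|}\le\frac{A(L+1)^qk_i^{q+1+\varepsilon}}{m}.$$
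Hence $m$ times the defect is at most
$$k^2+Ag(L+1)^q(2k^{1-\delta})^{q+1+\varepsilon}=k^2+A\cdot O\big(k^{q+1+\varepsilon+2q\theta-\varepsilon\delta}\big).$$
Since $2q\theta=\varepsilon\delta/2$, this is at most $Ak^{q+1+\varepsilon}$ for large $k$. The required size of $k$ does not depend on $A\ge1$.

*Interleaving.* Sort the $k$ positions by the voter's ranking of their entries, breaking ties by position. Record the batch of each position in this order. This gives a word $W\in[g]^k$.

Call a position $p$ in batch $i$ *good* if $\mathrm{seg}_v(x_p)$ belongs to $\Lambda_i$ and to no $\Lambda_{i'}$ with $i'\ne i$. We have $\Lambda_i=\Lambda(z(v),x_p)$, and $x_p$ is uniform given $v$. By (2), the first condition fails with probability at most $4/L$.

For $i'\ne i$, the entry $x_p$ is independent of $\Lambda_{i'}$ given $v$. The segments in $\Lambda_{i'}$ contain at most $2qm/L$ candidates, so they contain $x_p$ with probability at most $2q/L$. The expected number of positions that are not good is therefore at most
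$$k\,\frac{4+2q(g-1)}{L}=O(k^{1-2\theta}).$$

All good positions in one segment belong to the same batch. So the restriction of $W$ to the good positions has at most $L$ runs of equal letters. Each other position adds at most two runs. The number $r$ of runs in $W$ thus has expectation $O(k^{1-2\theta})$. There are at most $(gk)^r\le k^{2r}$ words with $r$ runs, so
$$H(W)\le(1+2\,\mathbb E\,r)\log k=O(k^{1-2\theta}\log k).$$

*Cost.* The report is determined by $W$ and the reports $\rho_1,\dots,\rho_g$ of the batches. Given $\omega$ and the class $z$, the voter is uniform in $z$. Hence $H(\rho_i\mid\omega,z)$ is an average of the costs of the $k_i$-samplers. By induction,
$$
\begin{aligned}
H(\rho\mid\omega)&\le H(z)+H(W)+\sum_iH(\rho_i\mid\omega,z)\\
&\le k^{1/5}+O(k^{1-2\theta}\log k)+k(\log q+\varepsilon)-\sum_ik_i^{1-\theta}.
\end{aligned}
$$
For large $k$, the first two terms sum to at most $k^{1-\theta}$, while
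$$\sum_ik_i^{1-\theta}\ge k(2k^{1-\delta})^{-\theta}\ge2k^{1-\theta}.$$
This proves (4). ∎

We can now prove the main result.

**Theorem 3.** *Let $\mathcal D$ be a domain with $\chi(\mathcal D)=q<\infty$, and let $\varepsilon>0$. There is a $k_0$ such that, for all $k\ge k_0$, every $E\in\mathcal D$ with at least $k^{q+\varepsilon}$ candidates satisfies*
$$\mathrm{id}(E,k)\ge(q+\varepsilon)^{-k}.$$
*For fixed $\mathcal D$ and $\varepsilon$, a subelection attaining this bound can be found in expected polynomial time.*

*Proof.* Take $t$ from Lemma 1. Choose $0<\zeta<\min(\varepsilon,1/2)$ such that
$$(1+\zeta)^3(\log q+\zeta)\le(1-\zeta)\log(q+\varepsilon).$$
Let $K=\lceil(1+\zeta)k\rceil$, which is at most $(1+\zeta)^2k$ for large $k$. Proposition 2 gives a $K$-sampler of cost at most $K(\log q+\zeta)$ and defect at most $AK^{q+1+\zeta}/k^{q+\varepsilon}=o(k)$.

Call a report *long* if it contains at least $k$ distinct candidates. Any other report has at least $\zeta k$ coinciding pairs, so the report is long with probability $1-o(1)$. By Markov's inequality, the seed has both of the following properties with probability at least $\zeta/(1+\zeta)-o(1)$:

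* at least a $1-\zeta$ fraction of the voters give long reports;
* the report of a uniform voter has entropy at most $(1+\zeta)K(\log q+\zeta)$.

Fix such a seed, and let $p$ be the fraction of voters who give the most frequent long report. The entropy is at least $(1-\zeta)\log(1/p)$. By the choice of $\zeta$, we get $\log(1/p)\le k\log(q+\varepsilon)$. These voters agree on at least $k$ candidates, as required.

For the algorithm, we run the construction of Proposition 2 and generate only the parts of the seed that are used. Repeatedly splitting $K$ into batch sizes produces a tree with at most $2K$ nodes. The recursive calls at a given node involve disjoint sets of voters, so there are at most $2Kn$ calls.

Each call takes expected polynomial time. We use Lemma 2 in the inductive step, and exhaustive search over tuples of bounded length in the base case. We then output the most frequent long report. A trial succeeds with probability bounded away from zero, and we repeat until the bound is met. ∎

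### 3.3 Hidden Identity with One Pile

For pile number 1, Theorem 3 says that the fraction decays more slowly than any exponential. With a larger polynomial number of candidates, it decays only polynomially. Let $V(a,y)$ be the set of voters who prefer $a$ to $y$.

**Lemma 3.** *Let $E$ be $(1,t)$-free, and put $b=6\cdot2^t$. Let $a\in C$, let $Y\subseteq C\setminus\{a\}$ be nonempty, and let $0<\delta\le1/2$. There is a $y_0\in Y$ such that $|V(a,y)\,\triangle\,V(a,y_0)|\le\delta n$ for at least $\delta^b|Y|$ candidates $y\in Y$.*

*Proof.* The family $\{V(a,y):y\in Y\}$ has VC-dimension less than $2^t$. Otherwise there are voters $v_S$, for $S\subseteq[t]$, and candidates $y_1,\dots,y_t$ such that $v_S$ prefers $a$ to $y_i$ exactly when $i\in S$. Then $\{y_1,\dots,y_t\}$ is 2-shattered.

Haussler's theorem [9] states that a family of subsets of an $n$-set, with VC-dimension at most $h$ and pairwise symmetric differences larger than $\delta n$, has at most $e(h+1)(2e/\delta)^h$ members. For $h=2^t$ this is at most $\delta^{-b}$. Take a maximal subfamily with such differences. Every $V(a,y)$ is within $\delta n$ of one of its members, and the pigeonhole principle finishes the proof. ∎

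**Theorem 4.** *Let $\chi(\mathcal D)=1$. There is a constant $d$ such that, for all $k\ge2$, every $E\in\mathcal D$ with at least $k^d$ candidates satisfies $\mathrm{id}(E,k)\ge k^{-d}$. For fixed $\mathcal D$, a subelection attaining this bound can be found in deterministic polynomial time.*

*Proof.* Take $t$ from Lemma 1 and $b$ from Lemma 3, and put $\delta=(2k)^{-t}/(2t)$. It suffices to show that
$$m\ge k^{2^t}(2\delta^{-b})^t\quad\text{implies}\quad\mathrm{id}(E,k)\ge(2k)^{-t}.$$
Suppose that this fails. Say that two candidates are *contested* in $V'\subseteq V$ if each is preferred to the other by at least $|V'|/(2k)$ voters of $V'$.

*Claim.* If $|V'|\ge(2k)^{1-t}n$, then every $Y\subseteq C$ has a subset of size at least $|Y|/k$ in which all pairs are contested in $V'$.

To prove this, draw an arc from $x$ to $y\ne x$ if fewer than $|V'|/(2k)$ voters of $V'$ prefer $y$ to $x$. If there were a directed walk with $k$ vertices, more than half of $V'$ would agree with all its arcs. Its vertices would then be distinct and would give the excluded identity subelection. So we can label each candidate by the number of vertices of a longest walk ending at it, using fewer than $k$ labels. No arc joins two candidates with equal labels, which proves the claim.

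We now build sets $C=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_t$, candidates $a_j\in Y_{j-1}\setminus Y_j$, and voter sets $U_j$, with two properties.

* The sets $U_1,\dots,U_j$ cut $V$ into $2^j$ cells, each of size at least $(2k)^{-j}n$.
* For all $y\in Y_j$, we have $|V(a_j,y)\,\triangle\,U_j|\le\delta n$.

In step $j$, apply the claim to each of the $2^{j-1}$ current cells in turn. This gives $Y'\subseteq Y_{j-1}$, of size at least $|Y_{j-1}|/k^{2^{j-1}}$, in which all pairs are contested in every cell. Pick $a_j\in Y'$ and apply Lemma 3 to $a_j$ and $Y'\setminus\{a_j\}$. Let $Y_j$ be the resulting set, and put $U_j=V(a_j,y_0)$.

The second property holds by construction. The first holds because $a_j$ and $y_0$ are contested in every cell. The bound on $m$ ensures that $|Y'|\ge2\delta^{-b}$ at every step, so $|Y_j|\ge\delta^b|Y'|/2\ge1$.

Finally, pick $y\in Y_t$. The sets $V(a_j,y)\,\triangle\,U_j$ cover at most $t\delta n<(2k)^{-t}n$ voters. Each of the $2^t$ cells therefore contains a voter outside all of them. So for every $S\subseteq[t]$, some voter prefers $a_j$ to $y$ exactly when $j\in S$. Then $\{a_1,\dots,a_t\}$ is 2-shattered, a contradiction.

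Every step takes polynomial time. Since the construction cannot be completed, one of the applications of the claim finds a walk with $k$ vertices, and hence the subelection. ∎

### 3.4 Hidden Antagonism

To cover almost all voters we must allow antagonism, since half of them may report the reverse of the other half. For pile number 1, no further kind of consistency is needed.

**Theorem 5.** *Let $\chi(\mathcal D)=1$. There is a constant $d>0$ such that the following holds for every $\eta\in(0,1)$ and all sufficiently large $m$. Every $E\in\mathcal D$ with $m$ candidates has at least $(\log m)^d$ candidates that all but at most $\eta n$ voters rank in one fixed order or in its reverse. For fixed $\mathcal D$ and $\eta$, they can be found in deterministic polynomial time.*

*Proof.* Take $t$ and $b$ as before, and put
$$d=\frac1{b+2},\qquad k=\lceil(\log m)^d\rceil,\qquad \ell=\lceil k(2k/\eta)^b\rceil,\qquad\delta=\frac{\eta}{2\ell^2}.$$
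We use an approximate version of a standard nested construction (compare [7]). Start with $Y_0=C$. For $i=1,\dots,\ell$, pick $a_i\in Y_{i-1}$ and obtain $Y_i\subseteq Y_{i-1}\setminus\{a_i\}$ from Lemma 3. Then pick $y\in Y_\ell$. This is possible because $(2\delta^{-b})^\ell=2^{O(\ell\log\ell)}\le m$ for large $m$.

For $i<j$, both $a_j$ and $y$ lie in $Y_i$. So $V(a_i,a_j)$ and $V(a_i,y)$ differ in at most $2\delta n$ voters. Hence all but at most $\eta n/2$ voters satisfy
$$a_i\succ_va_j\iff a_i\succ_vy\qquad\text{for all }i<j.\tag{5}$$

Apply Lemma 3 once more, to $y$ and $\{a_1,\dots,a_\ell\}$, with parameter $\eta/(2k)$. It gives $k$ of the $a_i$ such that, with at most $\eta n/2$ exceptions, each voter ranks all of them above $y$ or all of them below $y$. A voter who also satisfies (5) ranks them by increasing index in the first case, and by decreasing index in the second. ∎

If the smaller of the two camps has at least $\eta n$ voters, these candidates carry an antagonism with at least $2\eta n$ voters. Otherwise they carry an identity with at least $(1-2\eta)n$ voters.

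## 4 Worst-Case Elections

We now construct elections that limit how far these guarantees can be improved.

### 4.1 The Baseline of a Domain

A domain with pile number $q$ contains $\mathrm{Sh}(\sigma,m)$ for some $\sigma$ of length $q$ and all $m$. These elections match the base in Theorem 3.

**Proposition 6.** *Let $\sigma$ have length $q$. Every $(1,t)$-free subelection of $\mathrm{Sh}(\sigma,m)$ with $k$ candidates contains at most a $(k+1)^{(t-1)(q-1)}q^{-k}$ fraction of the voters. In particular,*
$$\mathrm{id}(\mathrm{Sh}(\sigma,m),k)\le(k+1)^{q-1}q^{-k}.$$

*Proof.* Let $T$ be the candidate set of the subelection, and fix $j<q$. As $f$ ranges over its voters, the sets $T\cap f^{-1}([j])$ are top segments of their votes. By freeness, these sets form a family of VC-dimension at most $t-1$. By the Sauer–Shelah lemma, there are at most $(k+1)^{t-1}$ of them.

The $q-1$ sets together determine $f|_T$. Each value of $f|_T$ is taken by exactly a $q^{-k}$ fraction of all voters, which gives the bound. Identity elections are $(1,2)$-free. ∎

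By Lemma 1 and Example 2, the proposition also covers single-peaked and single-crossing subelections. It covers antagonisms too, since they are $(1,3)$-free. It further shows that the conclusions of Theorems 4 and 5 fail in every domain with pile number at least 2.

**Corollary 7.** *Fix a domain $\mathcal D$ and $0<\beta<1$. Let $\kappa(n)$ be the largest $k$ such that every $E\in\mathcal D$ with $n$ candidates and $n$ voters has $\text{Max-ID}(E,k)\ge n^{1-\beta}$. As $n\to\infty$,*
$$
\kappa(n)=
\begin{cases}
n^{\Theta(1)}&\text{if }\chi(\mathcal D)=1,\\[2pt]
(\beta+o(1))\log_qn&\text{if }\chi(\mathcal D)=q,\ 2\le q<\infty,\\[2pt]
(\beta+o(1))\log n/\log\log n&\text{if }\chi(\mathcal D)=\infty.
\end{cases}
$$

*Proof.* The lower bounds follow from Theorem 4, Theorem 3, and $\mathrm{id}(E,k)\ge1/k!$, respectively. In the first case we also have $\kappa(n)\le n$.

For the other upper bounds, draw $n$ votes independently. In the second case draw them from $\mathrm{Sh}(\sigma,n)\in\mathcal D$, with $\sigma$ of length $q$. In the third case draw them uniformly from all rankings. The resulting election belongs to $\mathcal D$. A vote follows a given ordered $k$-tuple with probability at most $p$, where $p=(k+1)^{q-1}q^{-k}$ or $p=1/k!$, respectively.

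Let $k$ exceed the claimed value by a fixed factor greater than 1, and put $r=\lceil n^{1-\beta}\rceil$. For large $n$ we have $np\le r/6$. The probability that some $r$ voters follow a common $k$-tuple is at most
$$n^k(enp/r)^r\le n^k2^{-r}=o(1).\qquad∎$$

The experiments in [12] are far too small for asymptotic results to apply, but they order the cultures in the same way. With 10 candidates and 50 voters, the average of $\text{Max-ID}(E,5)$ is 4.85 for impartial culture. It is 8.95 and 9.25 for the two group-separable cultures, and between 14.6 and 39.8 for the single-peaked, single-crossing, and Euclidean ones.

### 4.2 The Number of Candidates

The exponent of $k$ in the hypothesis of Theorem 3 is optimal up to a factor of two.

**Proposition 8.** *For every $q\ge3$ there is a domain with pile number $q$ that contains, for all large $k$, an election $E$ with $k^{\lceil q/2\rceil-o(1)}$ candidates and $\mathrm{id}(E,k)\le(q+1)^{-k+o(k)}$.*

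*Proof.* Let $w=\lceil q/2\rceil$, $L=\lceil k/\log^2k\rceil$, and $C=[L]^w$. Create *shelves* indexed by $[w]\times[L]\times\{0,1\}$, in lexicographic order. Candidate $x$ may be placed on any shelf $(i,x_i,0)$ or $(i,x_i,1)$. If $q$ is even, add a last shelf that is open to all candidates. Each candidate then has exactly $q+1$ options.

The election has one voter for each placement. She ranks the candidates by shelf, and lexicographically within a shelf. A ranking of $k$ candidates arises from at most $(k+1)^{(q+1)L}=2^{o(k)}$ placements of these candidates. This gives the bound on $\mathrm{id}(E,k)$.

Choose $s$ with $q^s<(q+1)^s/(s+1)^q$. By Ramsey's theorem there is a $t\ge s$, depending only on $q$, such that any $t$ candidates contain $s$ along whose lexicographic order each coordinate is constant or strictly monotone. At least one coordinate is strictly monotone.

On these $s$ candidates, the shelves of a strictly monotone coordinate together form one monotone pile. The shelves of a constant coordinate form two increasing piles. Counting the last shelf if it is present, all votes are shuffles of one type with at most $q$ piles. There are at most $q^s$ such rankings, so $E$ is $(q,t)$-free by (1).

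The same count shows that $\mathrm{Sh}(\sigma,m)$ is $(q,t)$-free whenever $\sigma$ has length $q$. Hence the domain of all $(q,t)$-free elections has pile number exactly $q$. ∎

Example 1 might suggest that pile number 1 forces a *constant* fraction of the voters to agree on polynomially many candidates. This is false, so Theorems 4 and 5 cannot be merged.

**Proposition 9.** *For every large integer $\ell$ there is a $(1,5)$-free election $E$ with $2^\ell$ candidates and $\mathrm{id}(E,\ell^4+1)\le2/\ell+e^{-\ell/2}$.*

*Proof.* The candidates are the leaves of a complete binary tree of depth $\ell$. A random voter marks each internal node independently with probability $\ell^{-2}$. She swaps the two subtrees at every marked node that has no marked proper ancestor, and then reads the leaves from left to right. All probabilities are rational, so a finite election realizes this distribution.

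Every root-to-leaf path contains at most one swapped node. Hence each top segment of a vote is a union of at most two intervals of the original leaf order. Among any five leaves, the first, third, and fifth are thus never all ranked above the other two. So $E$ is $(1,5)$-free.

Any $\ell^4+1$ leaves have $\ell^4$ distinct pairwise lowest common ancestors, and some $\ell^3$ of these have equal depth. A ranking of the leaves determines which of these $\ell^3$ nodes are swapped. Each has a marked proper ancestor with probability at most $1/\ell$. By Markov's inequality, with probability at least $1-2/\ell$, at least half of them have none.

Given the marks at smaller depths, the nodes without a marked proper ancestor are swapped independently with probability $\ell^{-2}$. On the above event, any prescribed outcome therefore has conditional probability at most $(1-\ell^{-2})^{\ell^3/2}\le e^{-\ell/2}$. ∎

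## 5 Summary and Future Work

We determined, on the exponential scale, the fraction of voters that a hereditary domain forces to agree on some $k$ out of polynomially many candidates. It is governed by the pile number. Shuffles thus play in restricted domains the role that impartial culture plays in the unrestricted one. Identity subelections of polynomial size in both dimensions are unavoidable exactly when the pile number is 1.

Several questions remain. For $q\ge3$, we place the best exponent in the hypothesis of Theorem 3 between $\lceil q/2\rceil$ and $q$, but do not determine it. Our $k_0$ comes from a compactness argument, and explicit bounds would be needed for use on data. Finally, our algorithms find subelections of the guaranteed size. They do not settle the complexity of finding the largest one within a given domain.
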